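# The Price of the Vee in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

To maximize non-monotone DR-submodular functions online, Thắng and Srivastav introduced *online vee learning*. The learner sees a point $c^t$ of a convex set $\mathcal K\subseteq[0,1]^n$, plays $x^t\in\mathcal K$, and earns $\langle a^t,c^t\vee x^t\rangle$. We ask how much harder this is than online linear optimization with the same domain and the same reward vectors.

The worst-case ratio of the two minimax regrets is exactly $1$ over the hypercube, $\Theta(\sqrt{\log\log n})$ over down-closed convex sets, and $n^{1/4\pm o(1)}$ over general convex sets. The last lower bound comes from locally decodable codes. For reward vectors of Euclidean norm at most $G$, the minimax regret is $\Theta(GD\sqrt T)$ on every convex set of diameter $D$, improving the bound $O(G(nT)^{3/4})$.

We also find a sharp computational threshold for down-closed sets. A learner allowed to play in $2\mathcal K$ attains the $O(\sqrt{\log\log n})$ ratio efficiently from one online linear oracle. For every fixed $1\le\lambda<2$, polynomially sublinear regret with actions in $\lambda\mathcal K$ is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

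## 1 Introduction

Analyses of non-monotone DR-submodular maximization often compare a current point $c$ with $c\vee x^*$, its coordinatewise maximum with an optimum. Thắng and Srivastav [19] turned this comparison into an online problem of its own. They solved it over down-closed sets by lifting a grid to a higher-dimensional polytope, with regret $O(G(nT)^{3/4})$ [19, Lemma 4].

Later algorithms for DR-submodular maximization use linear oracles instead, and the vee problem itself seems to have been left unexamined. Its rewards are neither concave nor convex, and their sums can have many local maxima in each coordinate. Yet each is only a linear reward composed with a coordinatewise contraction. We determine what this composition costs.

Let $\mathcal K\subseteq[0,1]^n$ be compact and convex. Let $\mathcal A\subseteq\mathbb R^n$ be compact, convex and *solid*, meaning that it is closed under multiplying coordinates by numbers in $[-1,1]$. Weighted $\ell_p$ balls are examples. In round $t$, a randomized learner sees $c^t\in\mathcal K$, plays $x^t\in\mathcal K$, and then sees $a^t\in\mathcal A$. Its regret on a given sequence is
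$$\max_{x\in\mathcal K}\sum_{t=1}^T\langle a^t,c^t\vee x\rangle-\mathbb E\sum_{t=1}^T\langle a^t,c^t\vee x^t\rangle .$$
Write $V_T$ for the minimax regret, and $L_T$ for the minimax regret when the rewards are $\langle a^t,x\rangle$. We assume $L_T>0$. The *price of the vee* over a family of domains is the supremum of $V_T/L_T$ over all $\mathcal K$ in the family, all $\mathcal A$ and all $T$.

### 1.1 Our contributions and techniques

Table 1 lists the results for the three kinds of domain considered in [19].

| Domain | Price of the vee | $V_T$ when $\lVert a^t\rVert\le G$ |
|---|---|---|
| hypercube | $1$ | $\Theta(G\sqrt{nT})$ |
| down-closed | $\Theta(\sqrt{\log\log n})$ | $\Theta(GD\sqrt T)$, previously $O(G(nT)^{3/4})$ [19] |
| general | $n^{1/4\pm o(1)}$ | $\Theta(GD\sqrt T)$ |

*Table 1. Entries without a citation are proved here. $D$ is the Euclidean diameter of $\mathcal K$.*

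#### 1.1.1 Vee learning over down-closed convex sets

We write the gain $(x_i-c_i)_+$ as $x_i$ times the probability that a uniform point of $[0,x_i]$ exceeds $c_i$. One linear oracle learns the first factor. Exponential weights learns the second, separately in each coordinate. Only about $\log n$ orders of magnitude of $x_i$ matter, so this costs a factor $\sqrt{\log\log n}$ (Theorem 1).

That factor is necessary (Theorem 2). We build a domain on which thresholds can binary-search the order of magnitude of the comparator, while linear rewards barely detect it.

The algorithm plays in $2\mathcal K$. Its guarantee transfers to $\mathcal K$ by a minimax argument, but no efficient algorithm can replace $2$ by a smaller constant unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3).

#### 1.1.2 Vee learning over the hypercube

On the hypercube, the level sets of the comparator can be learned independently of each other. This gives $V_T=L_T$ exactly (Theorem 4).

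#### 1.1.3 Vee learning over general convex sets

For Euclidean reward vectors, a martingale inequality removes all dependence on the dimension (Theorem 5).

For arbitrary $\mathcal A$, the price is $O(n^{1/4}\log n)$ (Theorem 6). We split each reward into a part of small variance and a sparse part, and encode the sparse part by the mistakes of a linear learner.

The exponent $1/4$ is optimal, even when $\mathcal K$ is an ellipsoid and every $c^t$ is its centre (Theorem 7). The reason is that a single vee reward can run the local decoder of a Reed–Muller code.

### 1.2 Related Work

**Offline setting.** For non-monotone DR-submodular maximization over down-closed sets, the ratio $1/e$ [4] was raised to $0.401$ [7] and later to $2\sqrt3-3$ [1]. The optimal threshold has recently been characterized [9]. Our results concern the vee problem and do not change these ratios.

**Online setting.** The ratio $1/e$ of [19] was obtained with linear oracles and regret $O(\sqrt T)$ in [20], and the result of [1] also holds online. These algorithms bypass vee learning. Treating vee rewards as arbitrary Lipschitz functions cannot give a dimension-free bound, since that class forces regret $\Omega(GD\min\{T,\sqrt{nT}\})$ on a ball [14, Theorem 14.5].

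Our upper bounds can be read as contraction inequalities for sequential Rademacher complexity. Scalar inequalities of this kind appear in [18, 5]. The vector inequalities of [15, 12] are non-sequential, and they carry a factor of at least $\sqrt n$ when applied to a sum of $n$ coordinatewise terms.

We borrow several techniques:

- Factoring an action between two learners, and modifying the feedback to enforce a constraint, come from Cutkosky and Orabona [10].
- The tuning in Lemma 3 follows [11, 16].
- Covers built from lists of mistakes come from [3]. Our sampling of times plays the role of the fractional covers in [2, 5].
- Briët, Naor and Regev [6] used locally decodable codes to construct counterexamples in Banach space geometry.

## 2 Preliminaries and Notations

The operations $\vee$, $\min$, $|\cdot|$, $(\cdot)_+$ and the product $\circ$ act coordinatewise. The norm $\|\cdot\|$ is Euclidean. The set $\mathcal K$ is *down-closed* if $0\le y\le x\in\mathcal K$ implies $y\in\mathcal K$. We assume $n\ge3$, and all implicit constants are absolute.

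Translating $\mathcal K$, rescaling $\mathcal K$ or $\mathcal A$, and adding constant coordinates leave $V_T/L_T$ unchanged. Our constructions therefore need not lie in the unit cube.

Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Define
$$\mathfrak V_T=\sup\mathbb E\max_{x\in\mathcal K}\sum_t\varepsilon_t\langle a^t,c^t\vee x\rangle,\qquad \mathfrak L_T=\sup\mathbb E\max_{x\in\mathcal K}\sum_t\varepsilon_t\langle a^t,x\rangle,$$
with suprema over predictable $a^t\in\mathcal A$ and $c^t\in\mathcal K$. Adding to a reward a predictable term independent of $x$ does not change these expectations.

**Lemma 1 ([18]).** *We have $\mathfrak V_T\le V_T\le2\mathfrak V_T$ and $\mathfrak L_T\le L_T\le2\mathfrak L_T$.*

The upper bounds are the symmetrization theorem of [18], applied to compact move sets and continuous payoffs. They hold even if the learner does not see $c^t$ in advance. The lower bounds follow by playing $\varepsilon_ta^t$, against which every learner earns zero in expectation.

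A linear learner can be made deterministic by playing its mean action. So for every $\mathcal R>L_T$, some deterministic linear learner has regret at most $\mathcal R$ on all sequences.

We use Khintchine's inequality in the form $\mathbb E(\sum_t\varepsilon_tr_t)_+\ge\|r\|/\sqrt8$. Put
$$\Delta=\max\{\langle a,x-y\rangle:a\in\mathcal A,\ x,y\in\mathcal K\}.$$
The following standard facts are proved in Appendix A.

**Lemma 2.**

*(a) $\mathfrak L_T\ge\Delta\sqrt{T/8}$, and $\mathfrak L_k\le2\sqrt{k/T}\,\mathfrak L_T$ for $k\le T$.*

*(b) For a finite family $U$ of predictable real sequences and $\eta>0$,*
$$\mathbb E\max_{u\in U}\sum_t\Big(\varepsilon_tu_t-\frac\eta2u_t^2\Big)\le\frac{\ln|U|}\eta,\qquad \mathbb E\max_{u\in U}\sum_t\varepsilon_tu_t\le\Big(2\ln|U|\cdot\mathbb E\max_{u\in U}\sum_tu_t^2\Big)^{1/2}.$$

## 3 Vee Learning over Down-Closed Convex Sets

### 3.1 Reduction to one linear oracle

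Let $b_i=\max_{x\in\mathcal K}x_i$, and discard coordinates with $b_i=0$. The vector $\tau=b/n$ belongs to $\mathcal K$, being the average of the points $b_ie_i$. Put $Z=1+\ln n$ and $B=1+\ln Z$. Let $\pi_i$ be the probability measure on $[0,b_i]$ with density $1/(Z\max\{\theta,\tau_i\})$.

**Algorithm description.** The algorithm replaces $a^t$ by a modified vector $d^t$ and maintains
$$Y_i^t(\theta)=\sum_{s\le t}d_i^s\,\mathbf 1[\theta>c_i^s],\qquad W_i^t=\sum_{s\le t}(d_i^s)^2,\qquad\lambda_i^t=\sqrt{W_i^t/B}.$$

> **Algorithm 1.** Input: a deterministic online linear oracle $\mathcal E$ for $(\mathcal K,\mathcal A)$. For $t=1,\dots,T$:
>
> 1. Observe $c^t$ and obtain $w^t\in\mathcal K$ from $\mathcal E$.
> 2. Let $\mu_i^t$ be the probability measure proportional to $\exp(Y_i^{t-1}/\lambda_i^{t-1})\,\pi_i$, or $\pi_i$ if $\lambda_i^{t-1}=0$. Set $p_i^t=\mu_i^t\{\theta>c_i^t\}$.
> 3. Set $v^t=\min\{w^t\circ p^t,\mathbf 1-c^t\}$ and play $x^t=c^t+v^t$.
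> 4. Observe $a^t$. Set $d_i^t=0$ if $a_i^t>0$ and $w_i^tp_i^t>1-c_i^t$. Otherwise set $d_i^t=a_i^t$.
> 5. Give $\mathcal E$ the reward vector $d^t\circ p^t\in\mathcal A$.

Each $Y_i^t$ is a step function with at most $t$ jumps. Round $t$ thus takes one oracle step and $O(nt)$ evaluations of elementary functions.

**Lemma 3.** *For every $i$ and $x\in[0,b_i]$,*
$$\sum_td_i^t\big((x-c_i^t)_+-xp_i^t\big)\le(4\sqrt B\,x+\tau_i)\sqrt{W_i^T}.$$

*Proof.* Drop the index $i$ and assume $x>0$. Let
$$\Phi(\lambda,Y)=\sup_\mu\Big\{\int Y\,d\mu-\lambda\,\mathrm{KL}(\mu\|\pi)\Big\}.$$
This is nonincreasing in $\lambda$, and it equals $\lambda\ln\int e^{Y/\lambda}d\pi$ for $\lambda>0$. Rounds with $d^t=0$ change nothing. In any other round,
$$\begin{aligned}\Phi(\lambda^t,Y^t)-\Phi(\lambda^{t-1},Y^{t-1})&\le\Phi(\lambda^{t-1},Y^t)-\Phi(\lambda^{t-1},Y^{t-1})\\&\le d^tp^t+\min\{|d^t|,(d^t)^2/\lambda^{t-1}\}.\end{aligned}$$
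The first term of the minimum uses $Y^t-Y^{t-1}\le(d^t)_+$, and the second is Hoeffding's lemma.

The minimum is at most $\sqrt{2B}\,(d^t)^2/\sqrt{W^t}$: use its second term if $(d^t)^2\le W^{t-1}$ and its first otherwise. Since $\sum_t(d^t)^2/\sqrt{W^t}\le2\sqrt{W^T}$,
$$\Phi(\lambda^T,Y^T)\le\sum_td^tp^t+3\sqrt{BW^T}.$$

Now take $\mu$ uniform on $[0,x]$. Then $\int Y^Td\mu=x^{-1}\sum_td^t(x-c^t)_+$, and
$$\mathrm{KL}(\mu\|\pi)\le\ln Z+\ln\max\{1,\tau/x\}\le B+\tau/x.$$
Substitute in the definition of $\Phi$ and multiply by $x$. ∎

**Theorem 1.** *Let $\mathcal K$ be down-closed, and let $\mathcal E$ have regret at most $\mathcal R$. Algorithm 1 plays in $2\mathcal K\cap[0,1]^n$, and its regret against $\mathcal K$ is at most $\mathcal R+15\sqrt B\,L_T$. Moreover,*
$$V_T\le32\sqrt{1+\ln(1+\ln n)}\;L_T .$$

*Proof.* Since $0\le v^t\le w^t$, we have $v^t\in\mathcal K$ and $x^t\in2\mathcal K\cap[0,1]^n$. Fix $x\in\mathcal K$ and put $z^t=(x-c^t)_+$. The regret against $x$ is $\sum_t\langle a^t,z^t-v^t\rangle$.

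For every $i$ and $t$,
$$a_i^t(z_i^t-v_i^t)\le d_i^t(z_i^t-w_i^tp_i^t).$$
This is an equality if $w_i^tp_i^t\le1-c_i^t$. Otherwise $z_i^t\le v_i^t<w_i^tp_i^t$, and the inequality holds for either sign of $a_i^t$. The regret is therefore at most
$$\sum_t\langle d^t\circ p^t,x-w^t\rangle+\sum_i\sum_td_i^t(z_i^t-x_ip_i^t)\le\mathcal R+5\sqrt B\max_{y\in\mathcal K}\sum_iy_i\sqrt{W_i^T},$$
by Lemma 3 and $\tau\in\mathcal K$.

For $y\in\mathcal K$, the box $[0,y]$ lies in $\mathcal K$. Using the fixed sequence $d^t$ in the definition of $\mathfrak L_T$ gives
$$\mathfrak L_T\ge\sum_iy_i\,\mathbb E\Big(\sum_t\varepsilon_td_i^t\Big)_+\ge\frac1{\sqrt8}\sum_iy_i\sqrt{W_i^T}.$$
This proves the regret bound.

Finally, run the algorithm on $(c^t,\varepsilon_ta^t)$ for predictable $c^t,a^t$. Its actions are predictable, so its expected reward is zero, whether or not they lie in $\mathcal K$. Hence $\mathfrak V_T\le\mathcal R+15\sqrt BL_T$. Let $\mathcal R\downarrow L_T$ and apply Lemma 1. ∎

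### 3.2 A matching lower bound

**Theorem 2.** *For every integer $k\ge1$ and $n\ge2^{9\cdot2^k}$, there are a down-closed $\mathcal K$, a solid $\mathcal A$ and a horizon $T$ with $V_T\ge\sqrt k\,L_T/64$. Hence the price over down-closed sets is $\Theta(\sqrt{\log\log n})$.*

*Proof.* Put $H=2^{2^k}$, $R=H^2$, $N=H^7$ and $T=kR$. Use $R$ blocks of $N$ coordinates each. Write $u_r$ for block $r$ of a vector $u$, and $\mathbf 1_r$ for the indicator of that block. After rescaling, we may compute rewards with the inner product $(u,v)=\langle u,v\rangle/N$.

There are $2^T$ words $\sigma\in\{1,\dots,2^k\}^R$. For each word and each block $r$, choose a set $S_{\sigma,r}$ of $N2^{-\sigma_r}$ coordinates in that block. Define
$$x_r^\sigma=2^{\sigma_r}\mathbf 1_{S_{\sigma,r}},\qquad y^\sigma=x^\sigma-\mathbf 1 .$$
Every block of $x^\sigma$ has mean one, and $(y_r^\sigma,y_r^\sigma)\le H$. We can arrange that
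$$(y_r^\sigma,y_r^{\sigma'})\le\frac1{2k}\qquad\text{for all }r\text{ and }\sigma\ne\sigma'.\tag{1}$$

Indeed, choose the sets independently and uniformly. A failure of (1) means that an intersection exceeds $1+1/(2k)$ times its expected size, which is at least $N/H^2$. By the Chernoff bound for sampling without replacement, this has probability at most $\exp(-H^5/(12k^2))$. There are at most $R4^T\le e^{3kH^2}$ conditions, and $H\ge4k$, so the union bound is below one.

Let $\mathcal K$ be the convex hull of all the boxes $[0,x^\sigma]$ and $[0,H\mathbf 1_r]$. It is down-closed. Let $\mathcal A=\{a:\sum_r\|a_r\|_\infty\le1\}$.

**Claim 1.** *$\mathfrak V_T\ge T/4$.*

*Proof of claim.* Spend $k$ rounds on each block $r$, maintaining an interval of candidates for $\sigma_r$. Initially it is $\{1,\dots,2^k\}$. Let $j$ be the largest element of its lower half, and use $a^t=\mathbf 1_r$ and $c^t=2^j\mathbf 1_r\in\mathcal K$. Keep the upper half if $\varepsilon_t=1$ and the lower half otherwise.

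The signs determine a word $\sigma$, for which
$$(a^t,(x^\sigma-c^t)_+)=(1-2^{j-\sigma_r})_+ .$$
This is at least $1/2$ when $\varepsilon_t=1$ and is zero when $\varepsilon_t=-1$. ∎

**Claim 2.** *For $a\in\mathcal A$, the vector $((y^\sigma,a))_\sigma$ can be written as $u+u'$ with $\|u\|_\infty\le k^{-1/2}$ and $\|u'\|\le4\sqrt{kH}$.*

*Proof of claim.* By convexity, assume that $a$ is supported on one block. Then $(a,a)\le1$ and $|(y^\sigma,a)|\le2$. If $m$ words have $(y^\sigma,a)>k^{-1/2}$, then Cauchy–Schwarz and (1) give
$$m^2/k\le mH+m^2/(2k),$$
so $m\le2kH$. The same holds for $-a$. Put these at most $4kH$ entries in $u'$ and the others in $u$. ∎

**Claim 3.** *$\mathfrak L_T\le8R\sqrt k$.*

*Proof of claim.* For predictable $a^t\in\mathcal A$, let $M^t=\sum_{s\le t}\varepsilon_sa^s$. Then
$$\max_{x\in\mathcal K}(x,M^T)\le\max_\sigma(x^\sigma,|M^T|)+H(M^T,M^T)^{1/2}.$$
The last term has expectation at most $H\sqrt T=R\sqrt k$.

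The function $\psi(s)=\sqrt{k+s^2}$ satisfies $|\psi'|\le1$ and $\psi''\le k^{-1/2}$. Taylor's formula gives, coordinatewise,
$$|M^T|\le\psi(M^T)\le\sqrt k\,\mathbf 1+\sum_t\varepsilon_t\tilde a^t+\frac1{2\sqrt k}\sum_ta^t\circ a^t,$$
where $\tilde a^t=\psi'(M^{t-1})\circ a^t$ is predictable and lies in $\mathcal A$. We have $(x^\sigma,\mathbf 1)=R$ and $(x^\sigma,a^t\circ a^t)\le1$. Also $\sum_t\varepsilon_t(\mathbf 1,\tilde a^t)$ has mean zero. Hence
$$\mathbb E\max_\sigma(x^\sigma,|M^T|)\le\tfrac32R\sqrt k+\mathbb E\max_\sigma\sum_t\varepsilon_t(y^\sigma,\tilde a^t).$$

Apply Claim 2 to each $\tilde a^t$. The parts $u$ contribute at most $T/\sqrt k=R\sqrt k$. By orthogonality of martingale increments, the parts $u'$ contribute at most $4\sqrt{kHT}\le4R\sqrt k$. ∎

Lemma 1 now gives $V_T/L_T\ge(kR/4)/(16R\sqrt k)=\sqrt k/64$. The construction uses $RN=2^{9\cdot2^k}$ coordinates. ∎

### 3.3 The dilation factor 2 is necessary

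We use the following theorem of Guruswami and Lee [13]. For fixed integers $Q,k\ge2$ and fixed $\epsilon>0$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph.

- **Yes:** some $k$-colouring uses each colour at least $Q-1$ times in every edge.
- **No:** every independent set contains at most an $\epsilon$ fraction of the vertices.

**Theorem 3.** *Fix $\lambda\in[1,2)$ and $\beta>0$. Suppose that a randomized polynomial-time learner, given packing inequalities of encoding length $s$ that define $\mathcal K$, plays in $\lambda\mathcal K\cap[0,1]^n$ and has regret $\mathrm{poly}(s)\,T^{1-\beta}$ against $\mathcal K$ whenever $\|a^t\|\le1$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Fix an integer $k>4/(2-\lambda)$, and set $Q=k^2$, $\epsilon=k^{-2}$ and $\delta=k^{-1}+k^{-2}$. Given a hypergraph on $n$ vertices, let
$$\mathcal K=\Big\{x\in[0,1]^n:\sum_{i\in e}x_i\le Q+k\text{ for every edge }e\Big\}.$$
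Since $Qk\delta=Q+k$, we have $\delta\mathbf 1\in\mathcal K$. Use $c^t=\delta\mathbf 1$ and $a^t=\mathbf 1/n$ in every round. Up to a constant, the reward is $\Gamma(x)=\frac1n\sum_i(x_i-\delta)_+$.

In the Yes case, a colour class meets each edge in at most $Qk-(k-1)(Q-1)<Q+k$ vertices. The indicator of a largest class therefore lies in $\mathcal K$, and it has $\Gamma\ge(1-\delta)/k\ge1/k-2/k^2$.

In the No case, let $x\in\lambda\mathcal K\cap[0,1]^n$. The set $\{i:x_i>\lambda\delta\}$ is independent, so
$$\Gamma(x)\le(\lambda-1)\delta+\epsilon\le\Gamma_0:=(\lambda-1)/k+2/k^2 .$$

The gap between the two cases is $\gamma=(2-\lambda)/k-4/k^2>0$. Choose a polynomial $T$ for which the regret is at most $\gamma T/2$, and accept if some played point has $\Gamma>\Gamma_0$. This never happens in the No case. In the Yes case, the average of $\Gamma(x^t)$ is at most $1$ and has expectation at least $\Gamma_0+\gamma/2$. We then accept with probability at least $\gamma/2$, which repetition amplifies. ∎

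**Remark 1.**

- The vee algorithm of [19] optimizes over the convex hull of the lifted grid points. This is NP-hard already for the grid $\{0,\frac12,1\}^n$. Under the edge constraints $x_i+x_j\le1$ of a graph, maximizing the lifted linear function $\sum_i\mathbf 1[x_i=1]$ computes the independence number.
- The Frank–Wolfe scheme [19, Algorithm 2] needs from its oracle only a regret bound and an increment $v^t\in\mathcal K$ with $v^t\le\mathbf 1-c^t$. Algorithm 1 supplies both, so it is an efficient replacement.

## 4 Vee Learning over the Hypercube $[0,1]^n$

Here a continuous version of the unary lifting of [19] loses nothing and needs no rounding.

**Theorem 4.** *If $\mathcal K=[0,1]^n$, then $V_T=L_T$ for all $\mathcal A$ and $T$.*

*Proof.* Taking $c^t=0$ shows that $V_T\ge L_T$.

Conversely, fix a deterministic linear learner with regret at most $\mathcal R$. For each $\theta\in[0,1]$, run a copy on the reward vectors $(a_i^t\mathbf 1[\theta>c_i^t])_i\in\mathcal A$. Its output $w^t(\theta)$ is a step function of $\theta$. Play
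$$x_i^t=c_i^t+\int_{c_i^t}^1w_i^t(\theta)\,d\theta\in[c_i^t,1].$$
We have $(x_i-c_i^t)_+=\int_{c_i^t}^1\mathbf 1[\theta\le x_i]\,d\theta$. So the regret against $x$ is the integral over $\theta$ of the regret of copy $\theta$ against $(\mathbf 1[\theta\le x_i])_i$. This is at most $\mathcal R$. ∎

## 5 Vee Learning over General Convex Sets

For the upper bounds, translate $\mathcal K$ so that $0\in\mathcal K$. Given predictable $a^t,c^t$, put
$$g^t(x)=\langle a^t,c^t\vee x-c^t\vee0\rangle=\sum_i\int_0^{x_i}a_i^t\mathbf 1[\theta>c_i^t]\,d\theta .$$
By Lemma 1, it suffices to bound $\mathbb E\max_{x\in\mathcal K}\sum_t\varepsilon_tg^t(x)$.

### 5.1 Euclidean reward vectors

**Lemma 4 (Burkholder–Davis–Gundy [8]).** *Let $\varphi$ be convex and increasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(2u)\le8\varphi(u)$. There is an absolute constant $C$ such that every finite martingale difference sequence $(\xi_t)$ satisfies*
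$$\mathbb E\,\varphi\Big(\Big|\sum_t\xi_t\Big|\Big)\le C\,\mathbb E\,\varphi\Big(\Big(\sum_t\xi_t^2\Big)^{1/2}\Big).$$

**Theorem 5.** *If $\mathcal A=\{a:\|a\|\le G\}$ and $\mathcal K$ has diameter $D$, then $V_T=\Theta(GD\sqrt T)$.*

*Proof.* Let $M_i(\theta)=\sum_t\varepsilon_ta_i^t\mathbf 1[\theta>c_i^t]$ and $r_i^2=\sum_t(a_i^t)^2$. For $\lambda>0$ and $x\in\mathcal K$,
$$\sum_t\varepsilon_tg^t(x)=\sum_i\int_0^{x_i}M_i(\theta)\,d\theta\le\lambda D^2+\sum_i\int_{\mathbb R}\big(|M_i(\theta)|-2\lambda|\theta|\big)_+d\theta .$$

Take $\varphi(u)=u^3/(1+u)^2$. It has $\varphi''(u)=6u/(1+u)^4\ge0$, satisfies the hypotheses of Lemma 4, and dominates $(u-2)_+$. With $s=\lambda|\theta|$,
$$\mathbb E(|M_i(\theta)|-2s)_+\le Cs\,\mathbb E\,\varphi(r_i/s)=C\,\mathbb E\frac{r_i^3}{(s+r_i)^2}.$$
The integral of the right side over $\theta$ is $2C\,\mathbb Er_i^2/\lambda$. Hence $\mathfrak V_T\le\lambda D^2+2CG^2T/\lambda$, and we choose $\lambda=G\sqrt T/D$.

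For the lower bound, take $x,y\in\mathcal K$ at distance $D$, ordered so that $z=(x-y)_+$ has $\|z\|\ge D/\sqrt2$. Use $c^t=y$ and $a^t=Gz/\|z\|$. The two comparators $x$ and $y$ give
$$\mathfrak V_T\ge G\|z\|\,\mathbb E\Big(\sum_t\varepsilon_t\Big)_+\ge GD\sqrt T/4 .\qquad∎$$

### 5.2 Arbitrary reward vectors

**Theorem 6.** *For all $\mathcal K$, $\mathcal A$ and $T$, we have $V_T=O(n^{1/4}\log n)\,L_T$.*

*Proof.* Scale $\mathcal A$ so that $\Delta=1$. Since $\mathcal A$ is solid and $0\in\mathcal K$,
$$\sum_i|a_ix_i|\le1\qquad(a\in\mathcal A,\ x\in\mathcal K).\tag{2}$$
Put $\rho=\mathfrak L_T/\sqrt T$. Lemma 2(a) gives $\rho\ge1/3$.

Let $m=\lceil\sqrt n/\ln n\rceil$. Split $g^t=p^t+q^t$, where $p^t(x)=\sum_ip_i^t(x_i)$ and
$$p_i^t(s)=\int_0^sa_i^t\,\mathbf 1[\theta>c_i^t]\,\mathbf 1\big[|a_i^t\theta|\le1/m\big]\,d\theta .$$
Let $b_i=\max_{x\in\mathcal K}|x_i|$, and ignore coordinates with $b_i=0$. Cut each $[-b_i,b_i]$ into $2n^2$ equal closed intervals. We call their products *cells*.

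**Claim 4.** *For $h=p$ and for $h=q$,*
$$\mathbb E\sup\sum_t\varepsilon_t\big(h^t(x)-h^t(x')\big)\le\sqrt{2T},$$
*where the supremum is over $x,x'$ in a common cell.*

*Proof of claim.* The $i$-th summand of $h^t$ is the integral of a predictable function bounded by $|a_i^t|\le1/b_i$. Let $N_i(\theta)$ be the sum of these functions with signs $\varepsilon_t$, so that $\mathbb EN_i(\theta)^2\le T/b_i^2$. By Cauchy–Schwarz, coordinate $i$ contributes at most $(b_in^{-2}\int_{-b_i}^{b_i}N_i^2)^{1/2}$. This has expectation at most $\sqrt{2T}/n$. ∎

**Claim 5.** *$\mathbb E\max_{x\in\mathcal K}\sum_t\varepsilon_tp^t(x)=O\big(\sqrt{nT\log n/m}\big)$.*

*Proof of claim.* By Claim 4, replace $x$ by the corner $\bar x$ of its cell nearest the origin. Since $|p_i^t(\bar x_i)|\le\min\{|a_i^tx_i|,1/m\}$, inequality (2) gives $\sum_ip_i^t(\bar x_i)^2\le1/m$. Thus
$$\sum_t\varepsilon_tp^t(\bar x)\le\frac{\eta T}{2m}+\sum_i\max_s\sum_t\Big(\varepsilon_tp_i^t(s)-\frac\eta2p_i^t(s)^2\Big),$$
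where $s$ ranges over the $2n^2+1$ endpoints in coordinate $i$. Apply Lemma 2(b) and optimize $\eta$. ∎

**Claim 6.** *$\mathbb E\max_{x\in\mathcal K}\sum_t\varepsilon_tq^t(x)=O\big(\rho\sqrt{mT}\log^{3/2}n\big)$.*

*Proof of claim.* By Claim 4, restrict $x$ to a set $\mathcal N\subseteq\mathcal K$ with one point from each cell meeting $\mathcal K$. Then $\ln|\mathcal N|=O(n\log n)$.

The $i$-th summand of $q^t$ is $|a_i^t|$-Lipschitz and vanishes when $|a_i^tx_i|\le1/m$. By (2), at any point of $\mathcal K$ at most $m$ summands are nonzero, and $|q^t|\le1$.

Let $\mathcal S$ consist of the vectors in $\{0,\pm1\}^n$ with at most $2m$ nonzero entries, so $|\mathcal S|\le(2n+1)^{2m}$. For all $x,w\in\mathcal K$, some $s\in\mathcal S$ satisfies
$$|q^t(x)-q^t(w)|\le\langle a^t\circ s,x-w\rangle.\tag{3}$$

*Approximation by linear learners.* Put $J=\lfloor\log_4\min\{T,n\}\rfloor$ and $\delta_j=5\rho2^{-j}$. For $0\le j\le J$, Lemmas 1 and 2(a) give $L_{4^j}\le4\rho2^j<4^j\delta_j$. Fix a deterministic linear learner $\mathcal E_j$ with regret at most $4^j\delta_j$ over $4^j$ rounds.

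Independently of the signs, form a set $\mathcal T$ by including each time independently with probability $\kappa=\min\{1,n^3/T\}$. For every $x\in\mathcal N$ and every $j$, run a separate copy of $\mathcal E_j$. Call this copy *wrong* at time $t$ if its current output $w$ satisfies $|q^t(x)-q^t(w)|>\delta_j$.

At times $t\in\mathcal T$, as long as the copy is wrong, feed it the vector $a^t\circ s$ from (3), with $s$ chosen by a fixed rule. Feed it nothing at other times. Each feed adds more than $\delta_j$ to its regret against $x$, so it receives fewer than $4^j$ feeds in all.

Let $z_j^t(x)$ be the value of $q^t(w)$ after the feeds at time $t$, and put $z_{-1}^t=0$. Let $u_j^t(x)$ be $z_j^t(x)-z_{j-1}^t(x)$ truncated to $[-3\delta_j,3\delta_j]$. Define the remainder
$$r^t(x)=q^t(x)-\sum_{j=0}^Ju_j^t(x).$$
For fixed $\mathcal T$, all these sequences are predictable.

*The terms $u_j$.* Fix $\mathcal T$. Any chronological list of fewer than $4^j$ pairs $(t,s)\in\mathcal T\times\mathcal S$ defines a predictable sequence: feed $\mathcal E_j$ the vectors $a^t\circ s$ at the listed times, and record $q^t(w)$.

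On every sign path, each $z_j(x)$ agrees with one of these at most $(1+|\mathcal T||\mathcal S|)^{4^j}$ sequences. So each $u_j(x)$ agrees with the truncated difference of two such sequences, from levels $j$ and $j-1$. Lemma 2(b), Jensen's inequality and $\mathbb E|\mathcal T|\le n^3$ give
$$\mathbb E\max_{x\in\mathcal N}\sum_t\varepsilon_tu_j^t(x)=O\Big(\delta_j\sqrt{T4^jm\log n}\Big)=O\big(\rho\sqrt{mT\log n}\big).\tag{4}$$

*The remainder.* We always have $|r^t(x)|\le1+6\delta_0=O(\rho)$. If no copy for $x$ is left wrong at time $t$, then no truncation occurs and $|r^t(x)|\le\delta_J$.

If $T\le n$, every time belongs to $\mathcal T$. Then $\sum_t|r^t(x)|\le T\delta_J\le10\rho\sqrt T$.

Suppose $T>n$, so that $\delta_J\le10\rho/\sqrt n$. When $\kappa=1$, no copy is ever left wrong. When $\kappa<1$, fix the signs, and let $X_j(x)$ count the times at which the copy is wrong before that time's feeds. Each such time belongs to $\mathcal T$ with probability $\kappa$, conditionally on the earlier choices, and fewer than $4^j\le n$ of them do.

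Since $e^{\kappa/2}(1-\kappa+\kappa/e)\le1$, successive conditioning gives $\mathbb Ee^{\kappa X_j(x)/2}\le e^n$. Hence
$$\sum_{j=0}^J\mathbb E\max_{x\in\mathcal N}X_j(x)\le\frac{2(J+1)(n+\ln|\mathcal N|)}\kappa=O(T/n).$$
For either value of $\kappa$, we obtain $\mathbb E\max_{x\in\mathcal N}\sum_tr^t(x)^2=O(\rho^2T/n)$. Lemma 2(b), applied conditionally on $\mathcal T$, then bounds the contribution of the remainder by $O(\rho\sqrt{T\log n})$.

Adding (4) over the $O(\log n)$ levels proves the claim. ∎

With our choice of $m$, Claims 5 and 6 give $\mathfrak V_T=O(n^{1/4}\log n)\,\rho\sqrt T$. Lemma 1 completes the proof. ∎

### 5.3 A lower bound from locally decodable codes

**Theorem 7.** *For all large $n$, there are an ellipsoid $\mathcal K\subseteq[0,1]^n$, possibly lower-dimensional, a solid $\mathcal A$ and a horizon $T$ such that*
$$V_T\ge n^{1/4}\exp\big(-O(\sqrt{\log n\log\log n})\big)\,L_T .$$
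*This holds even if every $c^t$ is the centre of $\mathcal K$.*

*Proof.* Let $h=\lceil\sqrt{\ln n/\ln\ln n}\rceil$, and let $Q$ be the largest power of two with $Q^{2h}\le n$. For large $n$ we have $2\le h\le Q$. Let $\mathbb F$ be the field of order $Q$, and choose $I\subseteq\mathbb F$ of size $\lfloor Q/h\rfloor$. Identify the rounds with the points of $I^h$, so $T=|I|^h$. Put $q=Q-1$, and let $m=(Q^h-1)/q$ be the number of lines through a point of $\mathbb F^h$.

*The code.* We use the standard local decoder for Reed–Muller codes [17]. Given the signs $\varepsilon$, let $P_\varepsilon$ be the polynomial of degree less than $|I|$ in each variable whose value at $t\in I^h$ is $1$ if $\varepsilon_t=1$ and $0$ otherwise. Its total degree is at most $Q-2$, so its values on any line sum to zero.

Fix an additive map $\chi:\mathbb F\to\mathbb F_2$ with $\chi(1)=1$. Regard $f_\varepsilon=\chi(P_\varepsilon)$ as a real function with values in $\{0,1\}$. For every line $\ell$ through $t\in I^h$, the integer
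$$S=\sum_{z\in\ell\setminus\{t\}}f_\varepsilon(z)\in\{0,\dots,q\}$$
is odd exactly when $\varepsilon_t=1$. Put $\gamma_0=1$ and $\gamma_j=2(-1)^j$ for $j\ge1$. Then
$$S\bmod2=\sum_{j=0}^{q-1}\gamma_j(S-j)_+,\tag{5}$$
because the right side vanishes at $0$ and has successive slopes $1,-1,1,\dots$

*The instance.* The coordinates are the triples $(t,\ell,j)$ with $t\in I^h$, $\ell$ a line through $t$, and $0\le j<q$. There are $Tmq\le Q^{2h}\le n$ of them. On pairs $(u,f)$ with $u\in\mathbb R$ and $f:\mathbb F^h\to\mathbb R$, define a Hilbert norm and a linear map by
$$\|(u,f)\|_*^2=u^2+Q^{-h}\sum_zf(z)^2,\qquad\Lambda(u,f)_{t,\ell,j}=\sum_{z\in\ell\setminus\{t\}}f(z)-ju .$$
Set
$$\mathcal K=\{\Lambda(u,f):\|(u,f)\|_*\le\sqrt2\},\qquad\mathcal A=\Big\{a:\sum_t\max_{\ell,j}|a_{t,\ell,j}|\le\frac2m\Big\}.$$

*Vee rewards.* Use $c^t=0$. Let $a^t$ equal $\gamma_j/m$ on the coordinates $(t,\ell,j)$ and zero elsewhere. The point $x^\varepsilon=\Lambda(1,f_\varepsilon)$ lies in $\mathcal K$, and (5) gives $\langle a^t,0\vee x^\varepsilon\rangle=(1+\varepsilon_t)/2$. Therefore $\mathfrak V_T\ge T/2$.

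*Linear rewards.* The lines through $t$ partition $\mathbb F^h\setminus\{t\}$, and $Q^h\le2mq$. So for every $a\in\mathcal A$,
$$|\langle a,\Lambda(u,f)\rangle|\le\frac2m\Big(q\sum_z|f(z)|+mq^2|u|\Big)\le6q^2\|(u,f)\|_* .$$
Linear rewards are thus functionals of norm at most $6q^2$ on a Hilbert ball of radius $\sqrt2$. Orthogonality of martingale increments gives $\mathfrak L_T\le6\sqrt2\,q^2\sqrt T$.

By Lemma 1, $V_T/L_T\ge\sqrt T/(34Q^2)$. Finally,
$$T\ge\Big(\frac Q{2h}\Big)^h\ge\sqrt n\,(4h)^{-h}\qquad\text{and}\qquad Q^2\le n^{1/h}.$$
The choice of $h$ yields the stated bound. ∎

**Remark 2.** The upper bounds in Theorems 5 and 6 use only that the reward is a sum of univariate functions whose Lipschitz constants form a vector in $\mathcal A$. They therefore hold for all such separable rewards.

## 6 Conclusion

Taking a coordinatewise maximum before a linear reward costs nothing on the hypercube. In the worst case it costs $\Theta(\sqrt{\log\log n})$ on down-closed sets and $n^{1/4\pm o(1)}$ on general convex sets. With Euclidean reward vectors it costs only a constant factor in regret, and the remaining obstacle is computational.

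Theorems 6 and 7 differ by a factor $\exp(O(\sqrt{\log n\log\log n}))$, which we have not closed. The loss in Theorem 7 comes from the length and query complexity of the code. It would be interesting to know whether a price of $n^{1/4}/\mathrm{polylog}(n)$ requires better locally decodable codes.

## A Proof of Lemma 2

(a) Choose $a,x,y$ attaining $\Delta$. Use $a^t=a$ and only the comparators $x,y$. This gives $\mathfrak L_T\ge\Delta\,\mathbb E(\sum_t\varepsilon_t)_+\ge\Delta\sqrt{T/8}$.

For the second inequality, put $r=\lfloor T/k\rfloor\ge T/(2k)$. Given a predictable sequence of length $k$, use each of its vectors for $r$ consecutive rounds, and use zero in the leftover rounds. As its $j$-th sign, take the sign of the $j$-th block sum $S_j$, breaking a tie by the first sign of the block. These $k$ signs are independent, uniform, and independent of $(|S_j|)_j$. Jensen's inequality over the magnitudes gives
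$$\mathfrak L_T\ge\mathbb E|S_1|\cdot\mathfrak L_k\ge\sqrt{r/2}\;\mathfrak L_k\ge\tfrac12\sqrt{T/k}\;\mathfrak L_k .$$

(b) Since $\cosh s\le e^{s^2/2}$, successive conditioning gives
$$\mathbb E\exp\Big(\eta\sum_t\varepsilon_tu_t-\frac{\eta^2}2\sum_tu_t^2\Big)\le1$$
for each $u\in U$. Summing over $U$ and applying Jensen's inequality proves the first bound. The second follows by adding $\frac\eta2\,\mathbb E\max_u\sum_tu_t^2$ and optimizing $\eta$. ∎
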